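# The parallel multisplitting TOR method on grids: a determinant criterion and a rate independent of the order of the equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel multisplitting TOR method when the splitting is chosen together with the parameters. The matrix $A$ is a real difference matrix on a sufficiently large grid $\{1,\dots,N\}^d$. Its stencil lies in a diamond of radius $m$, and its diagonal $D$ and its outermost entries in one coordinate direction are nonzero. We prove that a convergent TOR method with $\omega>0$ exists if and only if $\det(D^{-1}A)>0$. If $A$ is uniformly elliptic of order $2m$ with Dirichlet conditions, and the outermost entries are bounded away from zero, we construct a two-colour TOR method with $\|T^t\|\le N^C(1-c/N)^t$. It needs $O(N\log N)$ steps for every $m$, which for operators without a zeroth-order term is optimal up to the logarithm among one-step iterations of bounded range. Our splittings have bounded range but contain fill. For $d\ge2$ and nonzero nearest-neighbour entries, a multisplitting with boundedly many parts confines the fill to one grid line.

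**Keywords:** Multisplitting; TOR method; Indefinite matrix; Biharmonic equation; Rate of convergence; Matrix polynomial

**AMS classifications:** 65F10, 65N22

## 1. Introduction

Consider the real linear system

$$Ax=b, \tag{1}$$

where $D=\operatorname{diag}(A)$ is nonsingular. Multisplitting methods for (1) are due to O'Leary and White [12], and their SOR and AOR forms were studied in [8, 15]. The TOR method [11] divides the strictly lower triangular part of $A$ into two pieces and relaxes them with different factors $\alpha$ and $\beta$. Chang [5] combined the two ideas. For H-matrices, and splittings without cancellation, he proved convergence when $0\le\alpha,\beta\le\omega$ and $0<\omega<2/(1+\rho(|I-D^{-1}A|))$. He asked about other classes of matrices, including positive definite matrices and L-matrices, and about the best parameters.

Behind these questions is a more basic one: what can be gained by dividing the lower triangle? Classical relaxation has two well-known limits. For a symmetric matrix with positive diagonal, SOR converges only if the matrix is positive definite [17]. Also, the gain in Young's theory is a square root. An elliptic difference equation of order $2m$ has condition number of order $N^{2m}$, so a square root means about $N^m$ steps per digit. This is the count for two-line SOR on the biharmonic equation [14], and it is the standard estimate for Chebyshev iteration and conjugate gradients.

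We show that the TOR method passes both limits on the grid matrices defined in Section 2, provided the two pieces may have a larger stencil than $A$, of size independent of $N$. The definition in [5] allows this, although the convergence theorem there does not. Theorem 1 shows that the sign of $\det(D^{-1}A)$ is the only obstruction to convergence with $\omega>0$. Theorem 2 gives a rate of at least $c/N$ for coercive Dirichlet problems of every order, with no symmetry or smoothness assumption. The iteration is stationary, carries only the current iterate from step to step, and costs $O(1)$ operations per unknown and step. Multigrid methods are faster, but they use auxiliary grids. We know of no earlier one-step relaxation method of bounded range whose rate has the same order in $N$ for all $m$.

Several ideas come from elsewhere. We reduce the iteration to a matrix polynomial by marching, as in [3], and then assign its coefficients, as in pole assignment [16]. For the assignment of eigenvalues by a full triangular part, see [1]. The necessity in Theorem 1 is a form of Kahan's determinant argument (see [17]), and the sufficiency uses the Fisher–Fuller theorem [2, 7]. The view of overrelaxation as a damped wave is Garabedian's [9]. Powers of second-order matrices were studied as preconditioners in [4]. The cutting argument in Lemma 7 is modelled on a technique for quantum spin chains [13].

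## 2. Two-colour TOR method

Fix an ordering of the $n$ unknowns, and let $-A_L$ be the strictly lower triangular part of $A$. Following [5], take strictly lower triangular matrices with $L_k+F_k=A_L$, $k=1,\dots,K$, and diagonal matrices $E_k\ge0$ with sum $I$. The iteration matrix of the parallel multisplitting TOR method can be written as

$$T_{\rm MTOR}(\omega,\alpha,\beta)=I-\omega\sum_{k=1}^K E_k(D-\alpha L_k-\beta F_k)^{-1}A. \tag{2}$$

Our unknowns are indexed by $\Omega=\{1,\dots,N\}^d$, and $|p-q|$ is the $\ell^1$ distance. We write $p=(p_1,p')$. A *layer* is a set on which $p_1$ is fixed, and a *line* is a set on which $p'$ is fixed. A matrix has *range* $r$ if its $(p,q)$ entry vanishes for $|p-q|>r$. Throughout we assume:

**(S)** $A$ has range $m\ge1$, and $a_{pq}\ne0$ whenever $p,q\in\Omega$ and $q-p\in\{0,\pm me_1\}$.

Put

$$\ell=4m+3+5\cdot2^d,\qquad k_0=\lfloor N/(2m\ell)\rfloor ,$$

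and assume $N\ge2m\ell$. For $1\le k\le k_0$, the $k$th *slab* consists of the layers $\lfloor (k-1)N/k_0\rfloor<p_1\le\lfloor kN/k_0\rfloor$. It has between $2m\ell$ and $4m\ell$ layers. Colour its first $m$ and last $m$ layers red, and the others black. The sets of red and black points are $R$ and $B$. As subscripts, they denote submatrices.

Order the red points first. Let $Y$ have nonzero entries only in black rows and red columns. For any $\alpha\ne\beta$, the matrices $L=(Y-\beta A_L)/(\alpha-\beta)$ and $F=A_L-L$ satisfy $\alpha L+\beta F=Y$. Since $(D^{-1}Y)^2=0$, the case $K=1$ of (2) takes the following form.

### Two-colour TOR Method

Given $x^0$, compute for $t=0,1,2,\dots$

$$r^t=D^{-1}(b-Ax^t),\qquad x^{t+1}=x^t+\omega(r^t+D^{-1}Yr^t).$$

The iteration matrix $T=I-\omega(D-Y)^{-1}A$ satisfies

$$(1+\omega z)I-T=\omega(D-Y)^{-1}\,[\,z(D-Y)+A\,]. \tag{3}$$

## 3. Convergence

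We begin with notation and seven lemmas. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Grid functions are extended by zero to $\mathbb Z^d$, and

$$\partial_iu(p)=u(p)-u(p-e_i),\qquad |u|_m^2=\sum_{i=1}^d\|\partial_i^mu\|^2_{\ell^2(\mathbb Z^d)}.$$

**Definition 1.** $A$ is *elliptic*, with constants $c_0,C_0>0$, if $|a_{pq}|\ge c_0$ for $q-p=\pm me_1$ and

$$u^TAu\ge c_0|u|_m^2,\qquad |v^TAu|\le C_0|u|_m|v|_m\qquad(u,v\in\mathbb R^\Omega).$$

The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $m$ and $d$, and also on $c_0,C_0$ when $A$ is assumed elliptic. We write $a\asymp b$ for $cb\le a\le Cb$.

**Definition 2.** A matrix indexed by grid points is

1. *local* if it has range $C$ and its $(p,q)$ entry vanishes unless $q$ is within $m$ layers of the slab of $p$;
2. *slab-diagonal* if it has range $C$ and does not couple different slabs.

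A real square matrix $H$ is *accretive* if $\|H\|\le C$ and $u^THu\ge c\|u\|^2$ for all real $u$.

Multiplication on the left by a slab-diagonal matrix preserves locality. The inverse of an accretive matrix is accretive.

We now eliminate the black unknowns from (3). Divide each slab into a left and a right half whose numbers of layers differ by at most one. Number the layers of each half $1,2,\dots$ from the middle outwards, and call this number the *height*. Then:

$$\text{a point lower than a black point of the same slab is black.} \tag{4}$$

Points of height at most $m$ are *central*. For black $q$, let $q^+$ be the point $m$ layers further out on the same line. The map $q\mapsto q^+$ divides $\Omega$ into chains, each running from a central point to a red point. Let $r(p)$ be the red end of the chain of $p$, and let $j(p)$ be the number of steps from its central end to $p$. For red $r$ we have $\ell-1\le j(r)\le C$.

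Put $\mu_p(z)=z^{j(p)}e_{r(p)}$, where $e_r$ is a unit vector of $\mathbb R^R$. Define vector polynomials $\lambda_p(z)$ by $\lambda_p=\mu_p$ for central $p$, and

$$\sum_p\lambda_p(z)\,(zD+A)_{pq}=0\qquad(q\in B). \tag{5}$$

By (S), the coefficient of $\lambda_{q^+}$ in (5) is a nonzero number. All other points that occur are in the same slab and are lower than $q^+$. Thus (5) determines the $\lambda_p$ in order of height.

We have $z\mu_q=\mu_{q^+}$ for black $q$. By (4) and induction, $\lambda_p$ is therefore a nonzero multiple of $\mu_p$ plus a linear combination of the $\mu_q$ with $q$ lower than $p$ in the same slab. In matrix form,

$$\Lambda(z):=(\lambda_p(z))_{p\in\Omega}=(\mu_p(z))_{p\in\Omega}\,J,$$

where $J$ is nonsingular and triangular with respect to height. By (4), $J_{RB}=0$.

The number of heights is bounded. Hence $J_{RR}$, $J_{BB}$ and their inverses are slab-diagonal. If $A$ is elliptic, these matrices and $J$ have norms at most $C$. Write $\Lambda_R,\Lambda_B$ for the red and black columns of $\Lambda$, and put

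$$P_0=\Lambda(0)A_{\Omega R},\qquad P_\infty=J_{RR}D_{RR}.$$

Both matrices are local.

**Lemma 1.** *We have $\det(P_\infty^{-1}P_0)=\det(D^{-1}A)$. Let*

$$\Phi(z)=P_0+\Phi_1z+\dots+\Phi_{\ell-1}z^{\ell-1}+P_\infty z^\ell$$

*with arbitrary real local $\Phi_j$. Then there is a local $Y$ such that $z(D-Y)+A$ is nonsingular whenever $z\ne-1$ and $\Phi(z)$ is nonsingular.*

*If $A$ is elliptic and $\|\Phi_j\|\le M$ with $M\ge1$, then $\|Y\|\le CM$, and at such $z$ with $|1+z|\ge\frac12$,*

$$\|(z(D-Y)+A)^{-1}\|\le CM(1+|z|)^C\,(1+\|\Phi(z)^{-1}\|). \tag{6}$$

**Proof.** Replace the central rows of $z(D-Y)+A$ by the rows of $\Lambda(z)(z(D-Y)+A)$. This row operation has determinant $\pm1$, because the central columns of $\Lambda$ form a permutation matrix. By (5), with the red columns first, the result is

$$\begin{bmatrix}P(z)&0\\ *&Z(z)\end{bmatrix},\qquad P(z)=\Lambda(z)(zD+A)_{\Omega R}-z\Lambda_B(z)Y_{BR}. \tag{7}$$

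The matrix $Z(z)$ is triangular with respect to height, with the constant diagonal entries $a_{q^+q}$. So $\det(z(D-Y)+A)$ is a nonzero constant multiple of $\det P(z)$.

Row $r$ of $P$ has degree $j(r)+1$, and the leading coefficients of the rows form $P_\infty$. Also $P(0)=P_0$. Comparing the constant and leading coefficients of the two determinants proves the first assertion.

Row $r$ of $z\Lambda_BY_{BR}$ is

$$\sum_{p\in B,\ r(p)=r}z^{j(p)+1}\,(J_{BB}Y_{BR})_{p,\cdot}\,.$$

Each of the powers $z,\dots,z^{j(r)}$ occurs exactly once here. Since $J_{BB}$ is nonsingular, all intermediate coefficients of $P$ can be prescribed. Choose $Y$ so that

$$P(z)=\operatorname{diag}\big((1+z)^{j(r)+1-\ell}\big)\,\Phi(z).$$

Then $Y_{BR}$ is $J_{BB}^{-1}$ times a local matrix, and the assertion on nonsingularity follows.

In the elliptic case this local matrix has norm at most $CM$. Moreover $\Lambda(z)$ and $Z(z)^{-1}$ are polynomials of bounded degree with bounded coefficients. Inverting (7) gives (6). $\square$

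**Lemma 2** (Fisher and Fuller [7], Ballantine [2]). *If all leading principal minors of a real matrix $X$ are nonzero, there is a real nonsingular diagonal matrix $\Delta$ such that all eigenvalues of $\Delta^{-1}X$ are positive.*

The usual statement assumes positive minors, which can be arranged by changing the signs of rows.

Lemmas 1 and 2 suffice for Theorem 1. The remaining lemmas concern the rate. From now on, $\varepsilon=1/(6N)$.

**Lemma 3.** *On any box in $\mathbb Z^d$ with at most $N$ points per side, there is a symmetric matrix $W$ of range 1 with $\varepsilon^2\|u\|^2\le u^TWu\le\|u\|^2$ and $u^TW^mu\asymp|u|_m^2$.*

**Proof.** First consider an interval $\{1,\dots,\nu\}$. For a large constant $\gamma=\gamma(m)$, put

$$v(x)=\frac{\gamma}{\gamma+x}+\frac{\gamma}{\gamma+\nu+1-x},\qquad W_1=\operatorname{tridiag}(-1,2,-1)+\operatorname{diag}(v^2).$$

The spectrum of $W_1$ lies in $[(N+1)^{-2},8]$. Within distance $m+2$ of the interval we have $v\le4$ and $|v^{(j)}|\le j!\,\gamma^{-j}v^{j+1}$. In particular, neighbouring values of $v$ are comparable. Define

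$$\mathcal N_k(u)^2=\sum_{j=0}^k\|v^{k-j}\partial^ju\|^2 .$$

If $g$ vanishes for $x\le0$, then $k$ summations give $|g(x)|/x^k\le x^{-1}\sum_{y\le x}|\partial^kg(y)|$. Hardy's inequality [10] says that $f\mapsto x^{-1}\sum_{1\le y\le x}f(y)$ has norm at most 2 on $\ell^2$. Applying this from both ends to $g=\partial^ju$ gives $\mathcal N_m(u)\asymp\|\partial^mu\|$.

We claim that

$$\mathcal N_k(W_1u)\asymp\mathcal N_{k+2}(u)\qquad(0\le k\le m-2). \tag{8}$$

Let $f=W_1u$. On $\mathbb Z$ we have $-\partial^2u(\cdot+1)+v^2u=f+g$, where $g(0)=-u(1)$, $g(\nu+1)=-u(\nu)$, and $g=0$ elsewhere. Since $v(1),v(\nu)\ge\frac12$, the product rule gives

$$\|v^{k-j}\partial^j(v^2u-g)\|\le C\sum_{i\le j}\|v^{k+2-i}\partial^iu\|\qquad(j\le k).$$

This proves $\mathcal N_k(f)\le C\mathcal N_{k+2}(u)$. By induction on $j$, it also reduces the reverse inequality to

$$\|v^{k+2}u\|+\|v^{k+1}\partial u\|\le C\|v^kf\|. \tag{9}$$

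With $\phi=v^{k+1}$, summation by parts gives

$$f^T(\phi^2u)=\|\partial(\phi u)\|^2+\|v\phi u\|^2-\sum_x(\partial\phi(x))^2u(x)u(x-1).$$

Here $|\partial\phi|\le C_m\gamma^{-1}v\phi$, with $C_m$ independent of $\gamma$. For large $\gamma$ the last sum is therefore at most $\frac12\|v\phi u\|^2$ in modulus. The left side is at most $\|v^kf\|\,\|v\phi u\|$. This proves (9), and hence (8).

Since $\mathcal N_0(u)=\|u\|$ and $\mathcal N_1(u)^2=u^TW_1u$, repeated use of (8) gives $u^TW_1^mu\asymp\mathcal N_m(u)^2\asymp\|\partial^mu\|^2$.

On a box, let $W_i$ be this matrix acting in direction $i$, and put $W=(8d)^{-1}\sum_iW_i$. The $W_i$ commute and are positive definite, so $u^TW^mu\asymp\sum_iu^TW_i^mu$. $\square$

In Lemmas 4–7, $A$ is elliptic. If $u$ vanishes on $R$, summation across each slab gives $\|u\|\le C\|\partial_1^mu\|$. Thus $A_{BB}$ is accretive, and so is $D$. For $z\ge0$, equation (5) reads

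$$\Lambda_B(z)=-\Lambda_R(z)A_{RB}(zD_{BB}+A_{BB})^{-1}.$$

The central columns on the left form a permutation matrix. It follows that

$$\|\Lambda_R(z)^{-1}\|\le C\quad(z\ge0),\qquad P_0=\Lambda_R(0)S, \tag{10}$$

where $S=A_{RR}-A_{RB}A_{BB}^{-1}A_{BR}$.

Next we identify $R$ with the box $\Omega'=\{1,\dots,2mk_0\}\times\{1,\dots,N\}^{d-1}$. Number the half-slabs $i=1,\dots,2k_0$ from left to right, and put $h_0=N/(2mk_0)\in[\ell,2\ell]$. Let $w\in\mathbb R^R$ and fix a line $p'$. Let $\pi_i$ be the polynomial of degree less than $m$ that interpolates $w$ at the $m$ red points of half-slab $i$ on this line. Define

$$(\Pi w)(j,p')=\pi_i(jh_0),\qquad (i-1)m<j\le im .$$

The nodes $jh_0$ are at bounded distance from these red points. So $\Pi$ is block diagonal with blocks of order $m$, and $\|\Pi\|,\|\Pi^{-1}\|\le C$. Let $W$ be the matrix of Lemma 3 on $\Omega'$.

**Lemma 4.** *The matrix $\widetilde S=W^{-m/2}\Pi^{-T}S\,\Pi^{-1}W^{-m/2}$ is accretive.*

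**Proof.** Put $\pi_0=\pi_{2k_0+1}=0$ and

$$[w]^2=\sum_{p'}\sum_{i=0}^{2k_0}\ \max_{|\xi-imh_0|\le1}|\pi_{i+1}(\xi)-\pi_i(\xi)|^2+\sum_{s=2}^d\|\partial_s^mw\|^2 .$$

We use two finite-dimensional facts about data on a bounded run of equally spaced nodes. The difference between the interpolants on the first $m$ and the last $m$ nodes is bounded by $C$ times the $m$th differences of the data. Conversely, if the data come from two polynomials of degree less than $m$, their $m$th differences are bounded by $C$ times the difference of these polynomials.

Let $\widehat w\in\mathbb R^\Omega$ equal $\pi_i$ on half-slab $i$. Both $w\mapsto\widehat w$ and $\Pi$ commute with $\partial_s$ for $s\ge2$. The two facts therefore give

$$|\Pi w|_m\asymp[w],\qquad |\widehat w|_m\le C[w],\qquad [w]\le C|u|_m\ \text{ for every extension }u\text{ of }w.$$

Take the extension with $(Au)_B=0$. Then $w^TSw=u^TAu\ge c[w]^2$. Also $c_0|u|_m^2\le u^TAu=\widehat w^TAu\le C[w]\,|u|_m$, so $|u|_m\le C[w]$. Hence $|v^TSw|=|\widehat v^TAu|\le C[v][w]$. Finally, $[w]\asymp\|W^{m/2}\Pi w\|$ by Lemma 3. $\square$

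For $0<\tau\le1/16$, let

$$\mathcal E_\tau=\{\zeta\in\mathbb C:\ |1+\tau\zeta|\ge1-\tau^2\varepsilon\}.$$

These sets shrink as $\tau$ decreases. On $\mathcal E_\tau$ we have

$$\operatorname{Re}\zeta\ge-\tau(\varepsilon+|\zeta|^2),\qquad |\zeta+s|\ge(|\zeta|+s)/6\quad(\varepsilon\le s\le1). \tag{11}$$

The first inequality follows by squaring. The second is clear for $|\zeta|\ge2s$, and follows from the first otherwise.

**Definition 3.** A matrix polynomial $\Theta$ of degree $k$ is *uniformly stable* if its coefficients are real, local and of norm at most $C$, and for some constant $\tau$,

$$\|\Theta(\zeta)^{-1}\|\le C(|\zeta|+\varepsilon)^{-k}\qquad(\zeta\in\mathcal E_\tau).$$

The next lemma is the source of the rate $1/N$. It replaces the operator of order $2m$ by a product of $m$ damped wave operators.

**Lemma 5.** *For a sufficiently small constant $\sigma>0$, the polynomial*

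$$\Theta(\zeta)=(\zeta+1)^m\Lambda_R(0)\Big[\sigma\varepsilon^{m+1}S+\zeta(\zeta+\varepsilon)^m\,\Pi^T\big(\zeta^2I+\zeta(\varepsilon I+W)+W\big)^m\Pi\Big]$$

*is uniformly stable. It has degree $4m+1$, constant term $\sigma\varepsilon^{m+1}P_0$, and leading coefficient $\Lambda_R(0)\Pi^T\Pi$.*

**Proof.** We have $\Lambda_R(0)S=P_0$. For $j\le m$, the matrix $\Pi^TW^j\Pi$ couples only equal or adjacent half-slabs. Hence the coefficients are local and bounded.

Let $\zeta\in\mathcal E_\tau$, $a=|\zeta|+\varepsilon$ and $w\in[\varepsilon^2,1]$. The roots of $q=\zeta^2+\zeta(\varepsilon+w)+w$ are conjugate, with modulus $\sqrt w$ and real part $-(\varepsilon+w)/2$. There are two cases.

- If $|\zeta|\le\sqrt w/2$ or $|\zeta|\ge2\sqrt w$, then $|q|\ge(|\zeta|+\sqrt w)^2/9$.
- Otherwise (11) gives $\operatorname{Re}\zeta\ge-(\varepsilon+w)/4$. Both roots are then at distance at least $(\varepsilon+w)/4$ from $\zeta$, and one is at distance at least $\sqrt w/2$. So $|q|\ge\sqrt w(\varepsilon+w)/8$.

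In both cases, (11) yields

$$|(\zeta+\varepsilon)q|\ge c\,\varepsilon w,\qquad |(\zeta+1)q|\ge c\,a^3. \tag{12}$$

Put $f(w)=(\zeta/\varepsilon)\big((\zeta+\varepsilon)q/(\varepsilon w)\big)^m$. The square bracket in $\Theta$ equals

$$\varepsilon^{m+1}\,\Pi^TW^{m/2}\big(\sigma\widetilde S+f(W)\big)W^{m/2}\Pi .$$

By (12), $|f|\ge c|\zeta|/\varepsilon$. So there is a constant $\kappa$, independent of $\sigma$ and $\tau$, such that $|f|\ge2\sigma\|\widetilde S\|$ whenever $|\zeta|\ge\kappa\sigma\varepsilon$.

(1) Let $|\zeta|\le\kappa\sigma\varepsilon$, where $\kappa\sigma\le1$. Since $w\ge\varepsilon^2$, we have $q/w=1+O(|\zeta|/\varepsilon)$. Therefore $|f-\zeta/\varepsilon|\le C\kappa^2\sigma^2$, and $\operatorname{Re}f\ge-2\tau-C\kappa^2\sigma^2$.

Fix $\sigma$ small, and then $\tau$ small. By Lemma 4, the Hermitian part of $\sigma\widetilde S+f(W)$ is at least $c\sigma I$. Hence $\|\Theta(\zeta)^{-1}\|\le C\varepsilon^{-3m-1}\le Ca^{-4m-1}$.

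(2) Let $|\zeta|\ge\kappa\sigma\varepsilon$, so that $|\zeta|\ge ca$. With $G=|f|(W)^{-1/2}$, the matrix $G(\sigma\widetilde S+f(W))G$ is within $\frac12$ of a unitary matrix. Thus

$$\big\|W^{-m/2}(\sigma\widetilde S+f(W))^{-1}W^{-m/2}\big\|\le2\max_w\,(w^m|f(w)|)^{-1}.$$

By (10)–(12),

$$\|\Theta(\zeta)^{-1}\|\le\frac{C}{|\zeta|\,|\zeta+\varepsilon|^m\min_w|(\zeta+1)q|^m}\le Ca^{-4m-1}.\qquad\square$$

Lemma 1 requires the leading coefficient $P_\infty$. We reach it by adding terms of higher degree. The number of added terms must not depend on the width of the slabs.

**Lemma 6.** *Let $\Theta$ be uniformly stable of degree $k$, with leading coefficient $X$. Let $X'$ be real and local, with $X'X^{-1}$ or $X^{-1}X'$ accretive. Then $\Theta(\zeta)+\eta\zeta^{k+1}X'$ is uniformly stable for a sufficiently small constant $\eta>0$.*

**Proof.** Letting $\zeta\to\infty$ shows that $\|X^{-1}\|\le C$. So $X'$ and its inverse are bounded as well. We can write $X+wX'$ as $(H+wI)X'$ or $X'(H+wI)$ with $H$ accretive. The numerical range of $-H$ lies in a fixed compact subset of the open left half-plane. Hence there is a fixed, slightly larger compact subset $\mathcal K$ of that half-plane with

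$$\|(X+wX')^{-1}\|\le C_1/(1+|w|)\qquad(w\notin\mathcal K).$$

Choose a constant $r_0\ge1$ such that $\|\Theta(\zeta)-\zeta^kX\|\le|\zeta|^k/(2C_1)$ for $|\zeta|\ge r_0$. Next choose $\eta$ such that $\|\eta\zeta^{k+1}X'\|\,\|\Theta(\zeta)^{-1}\|\le\frac12$ for $\zeta\in\mathcal E_\tau$ with $|\zeta|\le r_0$. Finally, using (11), decrease $\tau$ until $\eta\mathcal E_\tau$ misses $\mathcal K$.

For $|\zeta|\le r_0$, apply the Neumann series around $\Theta(\zeta)$. For $|\zeta|\ge r_0$, apply it around $\zeta^k(X+\eta\zeta X')$. In both cases the inverse has norm at most $C(|\zeta|+\varepsilon)^{-k-1}$. $\square$

**Lemma 7.** *There are real slab-diagonal matrices $X_0=\Lambda_R(0),X_1,\dots,X_{5\cdot2^d}=J_{RR}$ such that every $X_{j+1}X_j^{-1}$ is accretive.*

**Proof.** Put

$$\Psi(s)=\operatorname{diag}\big((1+z)^{-j(r)}\big)\Lambda_R(z),\qquad z=s/(1-s).$$

This is a polynomial in $s$ of bounded degree, with bounded slab-diagonal coefficients. It satisfies $\Psi(0)=\Lambda_R(0)$ and $\Psi(1)=J_{RR}$. Its inverse is bounded on $[0,1]$: near $s=1$ by perturbation of $J_{RR}$, and elsewhere by (10).

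We use the following standard fact (compare [6]). If $X$ has range $C$ and $\|X\|,\|X^{-1}\|\le C$, then $|(X^{-1})_{pq}|\le Ce^{-c|p-q|}$. It follows from $X^{-1}=a\sum_{k\ge0}(I-aX^TX)^kX^T$ with $a=\|X\|^{-2}$.

For a function $s:\mathbb Z^d\to[0,1]$ with Lipschitz constant $\delta$, let $\Psi_s$ be the matrix whose row $p$ is row $p$ of $\Psi(s(p))$. Multiply it on the left by the matrix whose row $p$ is row $p$ of $\Psi(s(p))^{-1}$. The $(p,r)$ entry of the product differs from that of $I$ by

$$\sum_q\big(\Psi(s(p))^{-1}\big)_{pq}\big(\Psi(s(q))-\Psi(s(p))\big)_{qr}=O(\delta e^{-c|p-r|}).$$

So for small $\delta$ the matrix $\Psi_s^{-1}$ is bounded and has exponentially decaying entries, uniformly in $s$.

Let $M$ be a large constant. Let $\chi$ be the $4M$-periodic function equal to 1 on $[0,M]$, equal to 0 on $[2M,3M]$, and linear in between. Products of $\chi$ and $1-\chi$ in the $d$ coordinates give a partition of unity $\chi_1,\dots,\chi_{2^d}$. Each $\chi_i$ is supported in cubes of side $3M$ at mutual distance at least $M$. Put $s_0=0$, $s_i=\chi_1+\dots+\chi_i$, and

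$$G(t)=\Psi_{s_{i-1}+t\chi_i}\Psi_{s_{i-1}}^{-1},\qquad0\le t\le1 .$$

For large $M$, the matrices $G(t)$ and their inverses are bounded, and $G(t)$ has exponentially decaying entries. These bounds do not depend on $M$. Moreover, $G(t)-I$ has nonzero rows only in the cubes.

Delete the entries of $G(t)$ with $|p-q|\ge M/2$, and call the result $G_0(t)$. It is block diagonal, with fixed blocks of diameter $O(M)$, each contained in a slab. Also $\|G(t)-G_0(t)\|\le Ce^{-cM}$. Fix $M$ so large that $G_0(t)$ is nonsingular and $\|G(t)G_0(t)^{-1}-I\|\le\frac12$ for all $t$.

Since $G_0(0)=I$, every block of $G_0(1)$ has positive determinant. Polar decomposition in each block gives $G_0(1)=O^3H$. Here $H$ is symmetric and accretive, and $O$ is orthogonal with rotation angles at most $\pi/3$, so it is accretive too.

Starting from $\Psi_{s_{i-1}}$, multiply on the left successively by $H,O,O,O$ and $G(1)G_0(1)^{-1}$. The five products are slab-diagonal, and the last is $\Psi_{s_i}$. Doing this for $i=1,\dots,2^d$ proves the lemma. $\square$

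**Theorem 1.** *Let $A$ satisfy* (S), *with $N\ge2m\ell$. The following are equivalent.*

1. *For some ordering, some multisplitting and some parameters $\omega>0$, $\alpha,\beta\in\mathbb R$, we have $\rho(T_{\rm MTOR}(\omega,\alpha,\beta))<1$.*
2. *$\det(D^{-1}A)>0$.*
3. *There is a matrix $Y$, with range bounded in terms of $m$ and $d$ only, for which the two-colour TOR method converges for all sufficiently small $\omega>0$.*

**Proof.** Statement 3 implies statement 1. Assume statement 1. The sum in (2) is lower triangular with diagonal $D^{-1}$, so

$$\det(I-T_{\rm MTOR})=\omega^n\det(D^{-1}A).$$

The left side is positive for a real matrix of spectral radius less than one. This gives statement 2.

Now assume statement 2. We first construct real local matrices $X_0=P_\infty^{-1}P_0,X_1,\dots,X_\ell=I$ such that every $X_{j+1}^{-1}X_j$ has its spectrum in the open right half-plane.

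By Lemma 1, $\det X_0>0$. Take $X_1=X_0+\delta I$, with $\delta$ small and all leading principal minors of $X_1$ nonzero. Let $X_2=\Delta$ be given by Lemma 2 for $X_1$, and let $X_3=\operatorname{sign}\Delta$. Since $\det\Delta>0$, the matrix $X_3$ has an even number of entries $-1$.

List the red points by traversing the lines back and forth, always passing to an adjacent line. Select the pair of positions $(i,i+1)$ whenever the product of the first $i$ signs is $-1$. Let $O_1$ rotate each selected pair with $i$ odd by $\pi/3$, and let $O_2$ do the same for $i$ even. The powers of $O_1$ and of $O_2$ are local. The cubes are diagonal sign matrices, and $X_3=O_1^3O_2^3$. Put

$$X_{3+j}=X_3O_1^j,\quad X_{6+j}=X_6O_2^j\quad(j=1,2,3),\qquad X_j=I\quad(9<j\le\ell).$$

Then $X_9=I$, and the sequence has the required property.

Next we choose $\eta_0=1$ and $\eta_1,\dots,\eta_\ell>0$ so that, for each $k$, all zeros of $\det\sum_{j\le k}\eta_jX_jz^j$ lie in the open left half-plane. Suppose this holds for $k$, and let $\eta_{k+1}\to0$. Then $k|R|$ of the new zeros tend to the old ones. The substitution $z=w/\eta_{k+1}$ shows that the other $|R|$ zeros are $(w_i+o(1))/\eta_{k+1}$, where $\det(\eta_kX_k+w_iX_{k+1})=0$. Since $\operatorname{Re}w_i<0$, any sufficiently small $\eta_{k+1}$ will do.

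Apply Lemma 1 to

$$\Phi(z)=P_\infty\sum_{j=0}^\ell\eta_jX_j\,(\eta_\ell^{-1/\ell}z)^j .$$

All zeros $z$ of $\det(z(D-Y)+A)$ then have negative real part. By (3), the eigenvalues of $T$ are the numbers $1+\omega z$. They lie in the open unit disc for small $\omega>0$. $\square$

**Theorem 2.** *Let $A$ satisfy* (S) *and be elliptic, with $N\ge2m\ell$.*

1. *There are a matrix $Y$ of range $C$ with $\|Y\|\le N^C$, and a parameter $\omega\asymp N^{-(m+1)/\ell}$, for which the two-colour TOR method satisfies*

$$\rho(T)\le1-c/N,\qquad\|T^t\|\le N^C(1-c/N)^t\quad(t\ge0). \tag{13}$$

2. *Suppose also that the row sums of $A$ vanish at all points at distance greater than $m$ from $\mathbb Z^d\setminus\Omega$. Then every iteration $x^{t+1}=x^t+G_t(b-Ax^t)$ with all $G_t$ of range $r$ needs more than $N/(4d(r+m))$ steps to halve the norm of the initial error $(1,\dots,1)^T$.*

**Proof.** (1) Start with the polynomial of Lemma 5. Apply Lemma 6 successively with

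$$X'=X_0,\ X_1,\ \dots,\ X_{5\cdot2^d},\ P_\infty,$$

where the $X_j$ are those of Lemma 7. Up to positive constant factors, the first ratio is $(\Pi^T\Pi)^{-1}$ and the last is $D_{RR}$. Both are accretive.

We obtain a uniformly stable polynomial $\Theta$ of degree $4m+1+5\cdot2^d+2=\ell$. Its constant term is $\sigma\varepsilon^{m+1}P_0$, and its leading coefficient is $\eta P_\infty$ for a constant $\eta>0$. Put

$$\theta=(\sigma\varepsilon^{m+1}/\eta)^{1/\ell},\qquad \Phi(z)=\frac{\Theta(\theta z)}{\sigma\varepsilon^{m+1}} .$$

Lemma 1 applies to $\Phi$ and gives a local $Y$ with $\|Y\|\le N^C$.

Since $c\varepsilon\le\theta\le C$, we can decrease the constant $\tau$ so that $\tau(\varepsilon+4\theta^2)\le\theta/2$. Then $|\zeta+\theta|\ge\theta/2$ on $\mathcal E_\tau$. This is clear for $|\zeta|\ge2\theta$, and follows from (11) otherwise. Take $\omega=\tau\theta$.

Let $|\lambda|\ge1-\tau^2\varepsilon$, and write $\lambda=1+\omega z$. Then $\theta z\in\mathcal E_\tau$. Hence $|1+z|\ge\frac12$ and $\|\Phi(z)^{-1}\|\le C\varepsilon^{-\ell}$. By (3) and Lemma 1, $\lambda$ is not an eigenvalue of $T$.

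On the circle $|\lambda|=1-\tau^2\varepsilon$ we have $|z|\le2/\omega\le CN$, so (3) and (6) give $\|(\lambda I-T)^{-1}\|\le N^C$. Cauchy's formula

$$T^t=\frac1{2\pi i}\oint\lambda^t(\lambda I-T)^{-1}\,d\lambda$$

on this circle proves (13).

(2) By induction, the error after $t$ steps equals 1 at all points at distance greater than $t(r+m)$ from $\mathbb Z^d\setminus\Omega$. If $t\le N/(4d(r+m))$, its squared norm is at least $(N-2t(r+m))^d\ge N^d/2$. $\square$

In the convergence theorem of [5], the splitting has no cancellation: $|L_k|+|F_k|=|A_L|$. With several splittings we can meet this condition in all but $N$ of the $N^d$ rows.

**Corollary 1.** *Let $d\ge2$, and suppose that $a_{pq}\ne0$ whenever $|p-q|=1$. Then the iteration matrices constructed in Theorems 1 and 2 have the form (2), for one common ordering, with $K\le C$ and with $L_k,F_k$ of range $C$, such that $|L_k|+|F_k|=|A_L|$ in every row outside the line $p'=(N,\dots,N)$.*

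**Proof.** Order the red points by increasing $|p'|$, and then the black points by decreasing $|p'|$. Within one colour and one line, go from left to right if $|p'|$ is even, and from right to left otherwise.

Let $Y_{pq}\ne0$. Since $Y$ is local, $q$ lies in the red layers immediately to the left or right of the black block containing $p$. Let $y$ be the componentwise maximum of $p'$ and $q'$.

If $y\ne(N,\dots,N)$, increase one coordinate of $y$ by one, if necessary, so that line $y$ is ordered from $q_1$ towards $p_1$. Go from $q$ to $(q_1,y)$, then to $(p_1,y)$, and then to $p$, by nearest-neighbour steps. If $y=(N,\dots,N)$, replace the middle part by a single jump. In both cases the path has bounded length and is increasing in the ordering.

Let $V_p$ consist of $p$ and all these paths ending at $p$. For each $q\in V_p\setminus\{p\}$, choose a successor $q^*$ on one of the paths. Let $g$ be a row vector with support exactly $V_p$ and $g_p=1/a_{pp}$. Define a strictly lower triangular matrix $\widetilde Y$ by

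$$\widetilde Y_{q^*q}=g_qa_{qq}/g_{q^*}\qquad(q\in V_p\setminus\{p\}),$$

with all other entries zero. Then $g(D-\widetilde Y)=e_p^T$, so $g$ is row $p$ of $(D-\widetilde Y)^{-1}$. Row $p$ of $(D-Y)^{-1}=D^{-1}+D^{-1}YD^{-1}$ is the mean of two such vectors $g$.

Divide $\Omega$ into boundedly many classes, such that the sets $V_p$ within a class are disjoint. For each class, form two matrices $Y_k$ by adding the matrices $\widetilde Y$ for the first vectors and for the second vectors. Give both the weight $E_k=\frac12$ on the class and $0$ elsewhere. Then $\sum_kE_k(D-Y_k)^{-1}=(D-Y)^{-1}$.

Finally take $\beta=-\alpha$ with $\alpha$ large, and

$$L_k=\tfrac12(A_L+Y_k/\alpha),\qquad F_k=\tfrac12(A_L-Y_k/\alpha).$$

Then $\alpha L_k+\beta F_k=Y_k$, and $|L_k|+|F_k|=\max(|A_L|,|Y_k|/\alpha)$ entrywise. This equals $|A_L|$ except at the jumps. $\square$

**Example 1.** Let $d=m=2$, let $\Delta_h$ be the unscaled five-point Laplacian on $\mathbb Z^2$, and define $A$ by

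$$v^TAu=\sum_{p\in\mathbb Z^2}a(p)\,\Delta_hu(p)\,\Delta_hv(p),\qquad 0<a_-\le a(p)\le a_+ .$$

This is a thirteen-point scheme for a clamped plate whose coefficient may be discontinuous. We have $a_{p,p+2e_1}=a(p+e_1)$, and Parseval's identity gives $\|\Delta_hu\|\asymp|u|_2$. So $A$ satisfies (S) and is elliptic.

For $a\equiv1$, an interior row has diagonal entry 20 and off-diagonal absolute sum 44. Thus $A$ is not an H-matrix for large $N$, and the theorem of [5] does not apply. Theorem 2 gives a rate of at least $c/N$, where the classical rate is of order $N^{-2}$. It also gives a rate of at least $c/N$ for the restriction of $(-\Delta_h)^m$ to $\Omega$, for every $m$.

**Example 2.** Let $d=2$ and $m=1$, and let $A=-\Delta_h-k^2I$ on $\Omega$ be nonsingular, with $0<k^2<4$. This Helmholtz matrix is an L-matrix. Once it has a negative eigenvalue, SOR fails to converge for every ordering and every $\omega$ [17].

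By Theorem 1, for $N\ge54$ a convergent TOR method with $\omega>0$ exists exactly when the number of pairs $(i,j)\in\Omega$ with

$$4\sin^2\frac{i\pi}{2(N+1)}+4\sin^2\frac{j\pi}{2(N+1)}<k^2$$

is even.

## 4. Remarks

(1) The theorems describe what the TOR method can achieve, and are not offered as a practical algorithm. The constants are very large, and (13) allows a transient growth that is polynomial in $N$. Theorem 1 gives no rate for indefinite problems.

(2) Theorem 2 reduces the error by a factor $\delta$ in $O(N\log(N/\delta))$ steps. Its lower bound concerns the number of steps, not the spectral radius. We do not know whether the factor $\log N$ can be removed.

(3) The proofs use a special ordering, and $Y$ depends on $A$. It remains open whether the rate $1/N$ can be attained for $m\ge2$ in the natural ordering, or with no fill at all.

## References

[1] J.A. Ball, I. Gohberg, L. Rodman and T. Shalom, On the eigenvalues of matrices with given upper triangular part, *Integral Equations Operator Theory* **13** (1990) 488–497.

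[2] C.S. Ballantine, Stabilization by a diagonal matrix, *Proc. Amer. Math. Soc.* **25** (1970) 728–734.

[3] R.E. Bank and D.J. Rose, Marching algorithms for elliptic boundary value problems. I: The constant coefficient case, *SIAM J. Numer. Anal.* **14** (1977) 792–829.

[4] D. Braess and P. Peisker, On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning, *IMA J. Numer. Anal.* **6** (1986) 393–404.

[5] D.-W. Chang, Convergence analysis of the parallel multisplitting TOR method, *J. Comput. Appl. Math.* **72** (1996) 169–177.

[6] S. Demko, W.F. Moss and P.W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* **43** (1984) 491–499.

[7] M.E. Fisher and A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.* **54** (1958) 417–425.

[8] A. Frommer and G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.* **119** (1989) 141–152.

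[9] P.R. Garabedian, Estimation of the relaxation factor for small mesh size, *Math. Tables Aids Comput.* **10** (1956) 183–185.

[10] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, Cambridge, 1952).

[11] J. Kuang and J. Ji, A survey of AOR and TOR methods, *J. Comput. Appl. Math.* **24** (1988) 3–12.

[12] D.P. O'Leary and R.E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* **6** (1985) 630–640.

[13] T.J. Osborne, Efficient approximation of the dynamics of one-dimensional quantum spin systems, *Phys. Rev. Lett.* **97** (2006) 157202.

[14] S.V. Parter, On "two-line" iterative methods for the Laplace and biharmonic difference equations, *Numer. Math.* **1** (1959) 240–252.

[15] D. Wang, On the convergence of the parallel multisplitting AOR algorithm, *Linear Algebra Appl.* **154–156** (1991) 473–486.

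[16] W.M. Wonham, On pole assignment in multi-input controllable linear systems, *IEEE Trans. Automat. Control* **12** (1967) 660–665.

[17] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).
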